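\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\pre}[1]{{}^\bullet #1}
\newcommand{\post}[1]{#1^\bullet}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\med}{\mathrm{med}}

\title{Near-minimal storage for marked graphs with an excluded minor using balanced binary words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents an approximation scheme for the storage of a statically scheduled Marked Graph (MG). The input is a live and connected MG with unit latencies whose graph excludes a fixed minor, for instance a planar one, together with an achievable rate $k/p$. The output is a schedule of exactly this rate, made of balanced binary words. Its weighted sum of place sizes is within a factor $1+\eps$ of the minimum over all executions of rate at least $k/p$. The algorithm is randomized. For fixed $\eps$, its expected running time is polynomial when $p$ is fixed, and quasi-polynomial in the input size and $p$ in general. The exact minimum is NP-hard to compute on planar MGs at rate $1/3$. On subgraphs of a two-layer grid, at rate $1/2$, it is NP-hard to approximate within some constant factor.
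\end{abstract}

\noindent\textbf{Keywords:} marked graph, buffer sizing, balanced binary word, excluded minor.

\section{Introduction}
A circuit whose components exchange data through pipelined wires can be modeled as a marked graph. Its cycles determine the highest rate at which it can run. Many executions reach this rate, and they need different numbers of registers. The designer wants the cheapest one.

Millo and de Simone \cite{MS} schedule a strongly connected MG with balanced binary words, and they compare its place sizes with those of the other as soon as possible (ASAP) executions. For a general connected MG they add feedback paths, and they leave open which paths give the smallest places. Since feedback paths can enforce any periodic execution (Section~\ref{sec:feedback}), this amounts to minimizing storage over all executions of maximal rate.

We solve this problem up to a factor $1+\eps$ when the graph of the MG, after expansion of its latencies, excludes a fixed minor (Theorem~\ref{thm:main}). No rate is given up. For fixed $\eps$, the expected running time is polynomial if the denominator $p$ of the rate is fixed. It is quasi-polynomial at the maximal rate of every such MG.

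The usual way to exploit planarity is to cut the graph into pieces, solve each piece, and pay for the cut. This fails here, because the constraints that guarantee the rate cannot be violated at any price, and repairing one of them may shift transitions arbitrarily far away. In fact, small separators do not suffice: unless P${}={}$NP, the problem has no polynomial-time approximation scheme on two-layer grids (Theorem~\ref{thm:hard}). Our main tool is a rounding theorem for hard difference constraints on graphs with an excluded minor (Theorem~\ref{thm:round}). It is independent of scheduling.

\paragraph{Related works}
Ning and Gao \cite{NG} proposed a linear program for buffer sizing at maximal rate. Moreira et al.\ \cite{MBGS} showed that it is not exact and that the problem is NP-complete; see also \cite{MM} for related timed models. Rounding up a linear relaxation gives a factor $2$. We know of no earlier approximation scheme, even for planar MGs at rate $1/3$. The use of regular words to realize an average behavior goes back to Hajek \cite{Haj}. Lemma~\ref{lem:balanced} is a standard argument of this kind and is not claimed as new.

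Baker's method \cite{Bak} has been extended to sparse constraint problems with soft constraints \cite{RWZ}, and with hard constraints that can be repaired locally \cite{MWZ}. Difference constraints are of neither kind. Our proofs borrow the relaxation of Sherali and Adams \cite{SA}, rounding by conditioning \cite{BRS}, Thorup's layering of digraphs \cite{Tho}, and the sampling argument of Clarkson and Shor \cite{CS}. The quasi-polynomial case follows the pattern of separator-based schemes \cite{AW,PLW}. The mixing operation of Lemma~\ref{lem:mix} is a discrete form of lamination in the calculus of variations \cite{Dac}.

\paragraph{Outline}
Section~\ref{sec:overview} describes the algorithm informally. Section~\ref{sec:mg} defines the problem and lists the results that we quote. Section~\ref{sec:local} proves the rounding theorem. Section~\ref{sec:algo} gives the algorithm, its proof of correctness and the hardness results. Section~\ref{sec:disc} discusses what remains open.

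\section{Algorithm overview}\label{sec:overview}
\paragraph{Algorithm inputs and outputs}
The inputs are an MG, a width for each place, and a rate $k/p$. The output is an integer phase for each transition. The phases determine the balanced words, the marking from which they start, and the place sizes.

\paragraph{An example}
Take three transitions $a,b,c$. Join $a$ and $c$ by a cycle of two places with one token, which fixes the rate at $1/2$. Join $a$ and $b$ by a cycle of two places with two tokens. If $b$ fires as soon as possible, both tokens periodically gather in front of $a$, and the sizes add up to $5$. If $b$ waits and fires together with $a$, they add up to $4$. In a large MG, the phase that suits one place may not suit the next one.

\paragraph{The main steps}
A linear program first gives a probability distribution for the phases of each small set of transitions. The mean delays define a metric, and we partition the MG into clusters of bounded diameter. In each cluster, the rounding theorem produces valid schedules that follow the local distributions closely.

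Schedules drawn in different clusters are usually incompatible. We therefore mix many of them within each cluster. Mixing nearly preserves the expected storage and brings the phases close to their means. The means are compatible everywhere, so the clusters can then be joined by changing only a few phases.

\section{Marked graph}\label{sec:mg}
\subsection{Executions and storage}
\begin{defn}[Marked graph]
An MG consists of transitions $T$, places $P$ and an initial marking $M_0:P\to\mathbb N$. A place $e$ has a producer $\pre e\in T$, a consumer $\post e\in T$ and a positive integer width $w(e)$. The graph of the MG has vertex set $T$ and one edge for each place. We write $n=|T|+|P|$ and $W=\sum_e w(e)$.
\end{defn}

All our MGs are connected and live, that is, every directed cycle holds a token. A place with $\pre e=\post e$ has a constant marking and never blocks, so we assume that there is none.

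We use the semantics of \cite{MS}. A step fires, once each, any set of transitions whose input places are all nonempty. Longer latencies are assumed to have been expanded into unit ones, and hypotheses on the graph refer to the expanded MG.

\begin{defn}[Rate and storage]
An execution is an infinite sequence of steps that starts from a marking reachable from $M_0$. It has rate at least $r$ if every transition fires with lower asymptotic frequency at least $r$. The size $C(e)$ of a place is the supremum of its marking along the execution. The storage of the execution is $\sum_e w(e)C(e)$.
\end{defn}

The throughput of the MG is the least of $1$ and the ratios of tokens to places on its directed cycles. We fix a positive fraction $k/p$ in lowest terms that is at most the throughput. If it equals the throughput, then $p\le n$. We denote by $\OPT$ the least storage of an execution of rate at least $k/p$.

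\subsection{Delays and balanced binary words}
\begin{defn}[Phase vector]
For $x:T\to\mathbb R$, the delay of a place $e$ is
\[D_x(e)=pM_0(e)-k+x(\pre e)-x(\post e).\]
The vector $x$ is feasible if $D_x\ge0$. For a feasible integer vector, put
\[C_x(e)=\left\lceil\frac{k+D_x(e)}p\right\rceil=\frac{k+D_x(e)}p+\pi(D_x(e)),\qquad \mathrm{cost}(x)=\sum_e w(e)C_x(e).\]
The remainder $\pi(D)$ lies in $[0,1)$ and depends only on $D$ modulo $p$.
\end{defn}

Feasibility is a system of difference constraints with integer bounds. It has a solution because $k/p$ is at most the throughput. It is preserved by adding a constant to $x$ and by taking integer parts.

\begin{lem}[Balanced words suffice]\label{lem:balanced}
Every feasible integer vector $x$ defines an execution of rate $k/p$ whose schedules are balanced words of period $p$ and whose place sizes are $C_x$. Moreover, $\OPT$ is the minimum of $\mathrm{cost}(x)$ over these vectors.
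\end{lem}
\begin{proof}
We may assume $x\ge0$. Put $X_t(i)=\lfloor(ki+x(t))/p\rfloor$, and let $t$ fire at step $i+1$ when $X_t(i+1)>X_t(i)$. This is a mechanical word, hence balanced. With $b=ki+x(\post e)$, the marking at time $i$ is
\[M_0(e)+X_{\pre e}(i)-X_{\post e}(i)=\left\lfloor\frac{b+k+D_x(e)}p\right\rfloor-\left\lfloor\frac bp\right\rfloor .\]
It is at least $X_{\post e}(i+1)-X_{\post e}(i)$, so every step is valid. Its maximum is $C_x(e)$, because $b$ takes all residues modulo $p$.

The marking at time $0$ is reachable by the usual argument \cite{CHEP}. If $X_t(0)>0$ and an input place $e$ of $t$ is empty in $M_0$, then $X_{\pre e}(0)>0$. Empty places form no cycle, so some $t$ with $X_t(0)>0$ can fire. Fire it, decrease its count, and repeat.

Conversely, take an execution of rate at least $k/p$ with finite sizes $C$. The average of its first $i$ markings has the form $M_0(e)+y(\pre e)-y(\post e)$. It is at most $C(e)$, and at least the frequency of $\post e$ during the first $i$ steps. Passing to a limit gives a vector $y$ for which this expression lies in $[k/p,C(e)]$ for all $e$. Then $x=\lfloor py\rfloor$ is feasible and $C_x\le C$.
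\end{proof}

The quantity $D_x(e)$ is the number of delays per period in the sense of \cite{MS}. Let $x^*$ be a feasible integer vector that minimizes the linear function $\sum_e w(e)D_x(e)$. It is found in polynomial time, since the constraints are totally unimodular.

\begin{lem}[Range of the phases]\label{lem:range}
Some vector $x$ of cost $\OPT$ satisfies $0\le x-x^*\le pn$.
\end{lem}
\begin{proof}
Choose an optimal $x$ for which $x-x^*$ has minimum $0$ and the least possible maximum. Suppose that two consecutive values of $x-x^*$ differ by at least $p$, and let $Y$ be the set of transitions above the gap. The vectors $x-p\mathbf 1_Y$ and $x^*+p\mathbf 1_Y$ are feasible, because their delays lie between $D_x$ and $D_{x^*}$. By the choice of $x^*$, adding $p\mathbf 1_Y$ does not decrease the linear function. So subtracting it from $x$ does not increase that function, and it leaves the remainders $\pi$ unchanged. This contradicts the choice of $x$.
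\end{proof}

\subsection{Classical results on excluded minors}
We fix the excluded minor $H$, which we may take to be a complete graph on at least four vertices. Implicit constants may depend on $H$, and $c$ denotes a sufficiently large integer depending only on $H$.

\begin{description}
\item[(F1)] An $H$-minor-free simple graph on $N$ vertices has at most $cN$ edges \cite{Mad}.

\item[(F2)] Given an $H$-minor-free graph with nonnegative edge lengths and $\Delta>0$, one can draw in polynomial time a partition into clusters with two properties. Vertices of the same cluster are at distance at most $\Delta$ in the graph. For all $v$ and $r$, the ball of radius $r$ around $v$ leaves the cluster of $v$ with probability at most $cr/\Delta$ \cite{KPR,FT}.

\item[(F3)] An $H$-minor-free graph has a tree decomposition, computable in polynomial time, with the following structure \cite{RS,GKR}. Adjacent bags share $O(1)$ vertices. The torso of a bag is its induced subgraph with these shared sets turned into cliques. After deletion of $O(1)$ vertices, called apices, a torso is the union of a graph $G_0$, drawn on a surface of Euler genus $O(1)$ with $O(1)$ holes, and of pairwise disjoint graphs called vortices, one per hole. A vortex meets $G_0$ in the vertices $u_1,\dots,u_m$ that lie in this order around its hole. It has a path decomposition $Y_1,\dots,Y_m$ with $u_i\in Y_i$ and $|Y_i|=O(1)$.

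\item[(F4)] Given a graph drawn on a surface of Euler genus $g$ and a rooted spanning tree, one can compute in polynomial time a tree decomposition whose bags are unions of $O(g+1)$ paths to the root. This is the tree--cotree construction of \cite{Epp,DMW}. It is applied there to breadth-first trees, but it works for any spanning tree.

\item[(F5)] Say that two vertex sets touch if they intersect or are joined by an edge. Take at most $N$ connected sets in an $H$-minor-free graph, where $N\ge2$ and repetitions are allowed, and suppose that $m$ pairs touch. One can delete in polynomial time $O(\sqrt m\log N)$ of the sets so that each component of the touching graph has at most $3N/4$ members. This combines Lee's separator theorem for region intersection graphs \cite{Lee}, applied after subdividing every edge, with the vertex separator algorithm of \cite{LR}.
\end{description}

\section{Local distributions}\label{sec:local}
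This section does not involve marked graphs.

\subsection{Bounded systems and the rounding theorem}
\begin{defn}[Bounded system]
A bounded system is a digraph on a set $V$, with nonnegative integer arc lengths $s$ and an integer range $R\ge1$. A labeling is a map $f:V\to\{0,\dots,R\}$ such that $f(v)\le f(u)+s(uv)$ for every arc $uv$.
\end{defn}

Let $d(u,v)$ be the minimum of $R$ and the directed distance from $u$ to $v$. It satisfies the triangle inequality. A map from $Q\subseteq V$ to $\{0,\dots,R\}$ is \emph{consistent} if $f(v)\le f(u)+d(u,v)$ for all $u,v\in Q$. Every consistent map extends to a labeling, namely
\begin{equation}\label{eq:extend}
v\longmapsto\min\Big(R,\ \min_{u\in Q}\big(f(u)+d(u,v)\big)\Big).
\end{equation}

\begin{defn}[Local distribution]
A $\kappa$-local distribution $\mu$ gives, for each set $Q$ of at most $\kappa$ vertices, a probability distribution $\mu_Q$ on the consistent maps defined on $Q$. For $Q'\subseteq Q$, the distribution $\mu_{Q'}$ is the marginal of $\mu_Q$.
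\end{defn}

An event that involves at most $\kappa$ vertices thus has a well-defined probability. Conditioning on the labels of $m$ vertices leaves a $(\kappa-m)$-local distribution.

\begin{thm}[Rounding]\label{thm:round}
Consider a bounded system on at most $n$ vertices, $n\ge2$, whose graph is $H$-minor-free and whose arcs have nonnegative weights $w$ of total $W$. Let $0<\eta<1$, and let $\mu$ be $\kappa$-local, where
\[\text{(a) }\ \kappa\ge cR^2/\eta\qquad\text{or}\qquad\text{(b) }\ \kappa\ge\big(c\log(nR)/\eta\big)^c.\]
One can draw a labeling $f$ such that $\sum_{uv}w(uv)\,\eta_{uv}\le\eta W$, where $\eta_{uv}$ is the total variation distance between the law of $(f(u),f(v))$ and $\mu_{\{u,v\}}$. The expected time is $(nR)^{O(\kappa)}$ times a polynomial in the bit length of the data.
\end{thm}

In both cases we give each vertex a provisional label and then drop some vertices. We show that the remaining labels are consistent, and we extend them by \eqref{eq:extend}.

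\subsection{Rounding with few labels}
A \emph{chain} is a sequence $v_1,\dots,v_m$ with $\sum_i d(v_i,v_{i+1})\le R$. A single vertex is a chain, and so is a subsequence of a chain. Although a chain may be long, its labels are determined by few of its vertices.

\begin{lem}[Distributions on chains]\label{lem:chains}
Let $\kappa\ge8bR$. Every set $Q$ covered by $b$ chains carries a distribution $\mu_Q$ on consistent maps that agrees with $\mu$ on all subsets of size at most $4bR$. Two such distributions agree on the intersection of their sets. Each is computed with $(nR)^{O(bR)}$ operations.
\end{lem}
\begin{proof}
For a consistent map, the numbers $g_i=f(v_i)-\sum_{j<i}d(v_j,v_{j+1})$ are nonincreasing along a chain and lie in $[-R,R]$. For an integer $t$ with $-R<t\le R$, let $E_{t,i}$ be the event $g_i\ge t>g_{i+1}$, where $0\le i\le m$, $g_0=+\infty$ and $g_{m+1}=-\infty$. It involves at most two vertices. If $F$ involves at most $\kappa-2$ vertices, then
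\[\mu(E_{t,i}\cap F)=\mu(g_i\ge t,\ F)-\mu(g_{i+1}\ge t,\ F),\]
and these terms add up to $\mu(F)$.

A profile is an intersection of events $E_{t,i}$, one for each chain and each $t$. It involves at most $4bR$ vertices. Repeating the summation gives $\mu(F)=\sum_E\mu(E\cap F)$, over all profiles $E$, whenever $F$ involves at most $4bR$ vertices. By monotonicity, a profile of positive probability determines the label of each vertex of $Q$ almost surely. The resulting map is consistent, since any two vertices can be observed together with the profile. Giving it probability $\mu(E)$ defines $\mu_Q$, and the last identity gives the required marginals.

The intersection of two such sets is again covered by $b$ chains. A consistent map on it is identified by its profile, to which both distributions give the same probability.
\end{proof}

Take the decomposition (F3) and root it. For a node $\tau$, let $V_\tau$ be its bag and $A_\tau$ the intersection with the parent bag. Let $Z_\tau$ be the union of $A_\tau$ and the apices of $\tau$. Let $\Gamma_\tau$ be the torso without its apices. We regard each edge $uv$ of $\Gamma_\tau$ as two arcs, of lengths $d(u,v)$ and $d(v,u)$.

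\begin{lem}[Layers of a torso]\label{lem:layers}
One can compute a partition of the vertices of $\Gamma_\tau$ into layers $L_0,L_1,\dots$ and a tree decomposition of $\Gamma_\tau$ such that:
\begin{enumerate}
\item[i)] every directed path of length at most $R$, and in particular every edge, lies within three consecutive layers;
\item[ii)] every bag meets every layer in a set covered by $O(1)$ chains.
\end{enumerate}
\end{lem}
\begin{proof}
Add edges, with lengths given by $d$, so that $G_0$ is connected and consecutive vertices around each hole are adjacent. Let $L_0$ consist of all vortex vertices, or of a single vertex if there are none. For odd $i$, let $L_i$ consist of the new vertices that can be reached from the earlier layers by a path of length at most $R$. For even $i>0$, use paths towards the earlier layers. Every arc has length at most $R$, so all vertices are reached.

Let $i$ be the least layer on a path of length at most $R$, attained at $u$. One of $i+1,i+2$ is odd and the other is even. Hence the vertices after $u$ and those before $u$ lie in layers at most $i+2$. This proves i).

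Join a new root to $L_0\cap V(G_0)$. The genus remains $O(1)$. For each $i\ge1$, attach $L_i$ to the earlier layers by a shortest-path forest in the appropriate direction. These forests lie in $G_0$, since $L_i$ contains no vortex vertex. We obtain a spanning tree in which a path to the root has at most one vertex in $L_0$ and meets every other layer in a chain. Apply (F4), delete the root, and add $Y_i$ to each bag that contains $u_i$. Since $u_i$ and $u_{i+1}$ share a bag, the result is a tree decomposition of $\Gamma_\tau$. It satisfies ii).
\end{proof}

\paragraph{The sampling procedure}
Put $q=\lceil66R/\eta\rceil$. The \emph{home} of a vertex is the highest node whose bag contains it. The \emph{ports} of $\tau$ are the sets $A_{\tau'}$ of its children and the singletons $\{v\}$ of the vertices with home $\tau$. The non-apex vertices of a port form a clique of $\Gamma_\tau$. The position of the port is the least layer of this clique, or $0$ if the clique is empty.

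We visit the nodes from the root down. When we reach $\tau$, labels for $A_\tau$ have been handed to it.
\begin{enumerate}
\item Draw the remaining labels of $Z_\tau$ from $\mu$, conditioned on those of $A_\tau$.
\item Cut $\Z$ into blocks of $q$ consecutive integers, with a uniform random offset. A port belongs to the block that contains its position. It is \emph{exposed} if this position is among the first four or the last four of the block. This has probability $8/q$.
\item The window of the block $[i,i+q-1]$ consists of $Z_\tau$ and the layers $i-2,\dots,i+q+3$. Restrict the decomposition of Lemma~\ref{lem:layers} to the window, and add $Z_\tau$ to every bag. Each bag is covered by $O(q)$ chains, so Lemma~\ref{lem:chains} applies under hypothesis (a). Label the window bag by bag, conditioning the first bag on $Z_\tau$ and each later bag on its intersection with its parent bag. Different windows are labeled independently given $Z_\tau$.
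\item Every port takes its labels from the window of its block. These are the labels handed to the children, and the provisional labels $f(v)$ of the vertices with home $\tau$.
\end{enumerate}
By induction, for any choice of offsets, every bag of every window receives the law given by Lemma~\ref{lem:chains}. Overlapping windows may disagree. To arbitrate, let $\med_\tau(u)$ be the least median of the label of $u$ under $\mu$, conditioned on the labels of $Z_\tau$. An almost sure inequality between two labels passes to their least medians, so $\med_\tau$ is consistent.

Fix a vertex $v$, and let $\tau_0,\dots,\tau_m$ be the path from the root to its home. Its ports along this path are $I_i=A_{\tau_{i+1}}$ for $i<m$, and $I_m=\{v\}$. We \emph{drop} $v$ if some $I_i$ is exposed and contains a vertex $u$ with
\begin{equation}\label{eq:drop}
f(v)>\med_{\tau_i}(u)+d(u,v)\quad\text{or}\quad f(v)<\med_{\tau_i}(u)-d(v,u).
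\end{equation}

Let $f_i$ denote the labels of the window used by $I_i$. We claim that
\begin{equation}\label{eq:branch}
f_i(u)-d(v,u)\le f(v)\le f_i(u)+d(u,v)\qquad\text{for }u\in Z_{\tau_i}\cup I_i.
\end{equation}
Indeed, $Z_{\tau_i}\cup I_i$ lies in one bag of the window, so $f_i$ is consistent on it. This settles the case $i=m$. For $i<m$, an inequality with distance $R$ is trivial. Otherwise, a shortest path between $u$ and $v$, in the relevant direction, passes through a vertex of $I_i\subseteq Z_{\tau_{i+1}}$. There $f_i=f_{i+1}$, and the claim follows by downward induction.

\begin{lem}[Consistency]\label{lem:cons}
The provisional labels of the vertices that are not dropped are consistent.
\end{lem}
\begin{proof}
Take two such vertices $v\ne v'$ with $d(v,v')<R$, and a shortest path from $v$ to $v'$. Let $\tau$ be the lowest common ancestor of their homes, and let $I,I'$ be their ports at $\tau$. The first vertex $u$ of the path in $V_\tau$ lies in $I$, and the last one $u'$ lies in $I'$.

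If the path contains an apex of $\tau$, this apex has the same label in all windows of $\tau$. Applying \eqref{eq:branch} to it, for $v$ and for $v'$, gives $f(v')\le f(v)+d(v,v')$.

Otherwise, the vertices of the path that lie in $V_\tau$ form a directed path of $\Gamma_\tau$ of length $d(u,u')$, because every excursion outside $V_\tau$ leaves and returns through a clique of the torso. Suppose first that $I$ and $I'$ belong to the same block. By Lemma~\ref{lem:layers}, this path lies in their window, and each of its arcs lies in a bag. So the label of $u'$ in that window exceeds the label of $u$ by at most $d(u,u')$, and \eqref{eq:branch} concludes.

Suppose finally that $I$ and $I'$ belong to different blocks. Their positions differ by at most $4$, so both are exposed. As neither vertex was dropped,
\[f(v')\le\med_\tau(u')+d(u',v')\le\med_\tau(u)+d(u,u')+d(u',v')\le f(v)+d(v,v').\qedhere\]
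\end{proof}

A vertex may have many ancestors, and each of them may cause it to be dropped. The next lemma shows that, on average, only $O(R)$ of them are a threat.

\begin{lem}[Probability of being dropped]\label{lem:dropprob}
Every vertex is dropped with probability at most $32R/q$.
\end{lem}
\begin{proof}
Let $\mathcal F_i$ consist of everything drawn at $\tau_0,\dots,\tau_{i-1}$, together with the labels of $Z_{\tau_i}$. For $0\le i\le m+1$, put
\[U_i=\min\Big(R,\ \min_{j<i,\ u\in I_j}\big(f_j(u)+d(u,v)\big)\Big).\]
These are nonincreasing integers in $[0,R]$, and $f(v)\le U_i$ by \eqref{eq:branch}. Let $E_i$ be the event that $\med_{\tau_i}(u)+d(u,v)<U_i$ for some $u\in I_i$. It is determined by $\mathcal F_i$, and the first inequality of \eqref{eq:drop} can hold only on $E_i$.

Given $\mathcal F_i$, the label $f_i(u)$ is at most $\med_{\tau_i}(u)$ with probability at least $1/2$. So on $E_i$ we have $U_{i+1}<U_i$ with conditional probability at least $1/2$. There are at most $R$ such decreases, hence $\sum_i\Pr(E_i)\le2R$.

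The offset at $\tau_i$ is independent of $\mathcal F_i$. The first inequality therefore causes a drop with probability at most $(8/q)\,2R$. The second inequality is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}, case (a)]
By Lemma~\ref{lem:cons}, the remaining labels extend to a labeling. Let $u,v$ be adjacent vertices. Their homes are comparable. Name them so that the home of $v$ is the lower one; if the homes are equal and exactly one vertex is an apex there, let it be $u$.

Then $u$ and $v$ share a bag of the window used by $\{v\}$, where their labels have law $\mu_{\{u,v\}}$. The label of $u$ in that window is $f(u)$, except possibly when $u$ is not an apex of its home and the ports of $u$ and $v$ at that node belong to different blocks. These ports then have positions differing by at most $2$, so the exception has probability at most $2/q$. With Lemma~\ref{lem:dropprob}, we get $\eta_{uv}\le(2+64R)/q\le\eta$.
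\end{proof}

\subsection{Rounding with many labels}
Let $w(v)$ be the total weight of the arcs at $v$, and assume $W>0$. Put $\omega(v)=1+\lfloor n\,w(v)/(2W)\rfloor$. Then $\omega(V)\le2n$ and $w(v)\le2W\omega(v)/n$. Let $\beta>0$ be a small number, fixed below, and put $m=\lceil(2/\beta)\log_2(2n/\beta^2)\rceil$.

The procedure is recursive. A call receives a set $X\subseteq V$ and a local distribution $\mu$. It draws $m$ \emph{sites} from $X$, independently and proportionally to $\omega$. It then draws their labels from $\mu$, and conditions $\mu$ on the outcome.

Let $d^+$ be the directed distance inside $X$, after adding $1/n$ to every arc length. Define
\[U(u)=\min\Big(R+1,\ \min_{\text{sites }v}\big(f(v)+d^+(v,u)\big)\Big),\qquad \nu(v,a)=\frac{\omega(v)}{\omega(X)}\,\mu(f(v)=a).\]
For a pair with $\nu(v,a)>0$, its \emph{region} is
\[O(v,a)=\{u\in X:\ a+d^+(v,u)<U(u)\}.\]
If $v$ is a site, the region is empty. Otherwise it contains $v$, since $a$ is consistent with the labels of the sites. By the same consistency, no region contains a site. If a region $O(v,a)$ contains $u$, it contains every shortest path from $v$ to $u$, because $U(u)\le U(u')+d^+(u',u)$ for all $u'$. Regions are therefore connected.

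The call \emph{fails} if some vertex lies in regions of total $\nu$-measure more than $\beta$.

\begin{lem}[Failure of a call]
A call fails with probability at most $\beta$.
\end{lem}
\begin{proof}
For the analysis, draw $m$ further labeled vertices in the same way. The $2m$ pairs are exchangeable. Given the first $m$, each later pair has law $\nu$. Let $E$ be the event that some vertex $u$ lies in the regions of at least $\beta m/2$ of the later pairs.

For a given $u$, this requires the $\lceil\beta m/2\rceil$ smallest of the $2m$ values $a+d^+(v,u)$ to occur in the second half. Hence $\Pr(E)\le n2^{-\beta m/2}\le\beta^2/2$. If the call fails, some vertex lies in an expected fraction more than $\beta$ of the later regions, so $E$ has conditional probability at least $\beta/2$. The lemma follows.
\end{proof}

\begin{lem}[Few regions touch]\label{lem:touch}
If the call does not fail, two pairs drawn independently from $\nu$ have touching regions with probability $O(\beta)$.
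\end{lem}
\begin{proof}
Draw $t+2$ independent pairs, where $t=\lfloor1/(8\beta)\rfloor$. Assign each vertex $u$ covered by their regions to the pair $(v,a)$ that minimizes $a+d^+(v,u)$, with ties broken by a fixed order. If $u$ is assigned to $(v,a)$, so is every vertex on a shortest path from $v$ to $u$. The nonempty cells of this assignment are thus disjoint and connected. By (F1), at most $c(t+2)$ pairs of cells are adjacent. By symmetry, the probability that the first two pairs are each drawn only once and have adjacent cells is at most $2c/(t+1)\le16c\beta$.

Call these pairs $(v,a)$ and $(v',a')$, and their regions $O$ and $O'$. The event that $v\in O'$ or $v'\in O$ has probability at most $2\beta$. Outside this event, suppose that the regions touch at $u\in O$ and $u'\in O'$. With conditional probability at least $1-4\beta t\ge1/2$, none of the other $t$ regions contains $v$, $v'$, $u$ or $u'$.

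In that case the two pairs are drawn only once, and $v$ and $v'$ lie in their respective cells. No vertex on a shortest path from $v$ to $u$ is assigned to a third pair, since the region of that pair would then contain $u$. The same holds from $v'$ to $u'$. The two cells are therefore adjacent. So the regions touch with probability at most $2\beta+32c\beta$.
\end{proof}

Put $N=\lceil n(R+1)/\beta\rceil$, and take $\lceil N\nu(v,a)\rceil$ copies of each nonempty region $O(v,a)$. Rounding up adds at most $\beta N$ copies, so by Lemma~\ref{lem:touch} there are $O(\beta N^2)$ touching pairs. By (F5), we can delete at most $\gamma N$ copies, where $\gamma=O(\sqrt\beta\log N)$, and leave components of at most $\frac34(1+\beta)N$ copies. Let $Y$ be the set of pairs with a nonempty region whose copies are all deleted. Then $\nu(Y)\le\gamma$.

The \emph{parts} of $X$ are the components of the union of the regions of the pairs outside $Y$. For a part $X'$, the surviving copies of the pairs $(v,a)$ with $v\in X'$ lie in one component of the touching graph. Hence
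\[\omega(X')\le\big(\tfrac34(1+\beta)+\gamma\big)\,\omega(X)\le\tfrac45\,\omega(X)\]
when $\beta$ and $\gamma$ are small. We recurse independently on each part with the conditioned $\mu$. A call that fails has no parts.

A vertex that lies in no part draws its provisional label $f(v)$ from its current marginal. We \emph{drop} $v$ if some call that contains it fails or has $(v,f(v))\in Y$. In particular, a vertex that lies in no part is a site or is dropped.

\begin{proof}[Proof of Theorem~\ref{thm:round}, case (b)]
Start with $X=V$. The recursion has depth $O(\log n)$.

Take two vertices $v,v'$ that are not dropped, and a simple directed path from $v$ to $v'$. Consider the deepest call that contains the whole path. Some vertex $u$ of the path lies in no part of this call. Since $(v,f(v))\notin Y$, we have $u\notin O(v,f(v))$. Therefore
\[f(v')\le U(v')\le U(u)+d^+(u,v')\le f(v)+d^+(v,u)+d^+(u,v').\]
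The added lengths total less than $1$ along the path. By integrality, $f(v')-f(v)$ is at most its original length. So the remaining labels are consistent.

Drawing labels and conditioning on them preserves marginals on average. Thus, given the history up to any call that contains $v$, the label $f(v)$ has the marginal of that call. A call on $X$ is therefore responsible for dropping an expected $\omega$-weight of at most $(\beta+\gamma)\omega(X)$. Summing over the calls gives
\[\sum_v w(v)\Pr(v\text{ is dropped})=O\big((\beta+\gamma)\log n\big)\,W.\]

For an arc $uv$, consider the deepest call that contains both ends. One end, say $u$, lies in no part. Redraw the label of $u$ from the distribution of this call, conditioned on $f(v)$. The resulting pair has exactly the original law $\mu_{\{u,v\}}$. If $u$ is a site of this call, the redrawing changes nothing, and otherwise $u$ is dropped. Hence $\eta_{uv}$ is at most the probability that $u$ or $v$ is dropped.

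It suffices to take for $\beta$ a small constant times $(\eta/\log(nR))^5$. The procedure and its analysis involve $O(m\log n)$ vertices at a time, which hypothesis (b) allows.
\end{proof}

\begin{rem}[Arbitrary costs]
Give each arc $uv$ of an $H$-minor-free bounded system any cost in $[0,w(uv)]$ that depends on its two labels. Minimizing the expected cost over local distributions is a linear program. Theorem~\ref{thm:round} then gives a labeling whose expected cost is within $\eta W$ of the optimum.
\end{rem}

\section{Balanced scheduling with near-minimal storage}\label{sec:algo}
Theorem~\ref{thm:round} does not apply directly to the phases. They range over about $pn$ values, and changing one of them may cost far more than the widths of its places. This section removes both difficulties.

\begin{thm}[Near-minimal storage]\label{thm:main}
Fix $H$. Consider a live and connected MG with unit latencies whose graph is $H$-minor-free, a positive rate $k/p$ at most its throughput, and $0<\eps<1/2$. A randomized algorithm returns an execution of rate $k/p$, with balanced schedules, whose storage is at most $(1+\eps)\OPT$. Its expected running time is $(np)^{O(\kappa)}$ times a polynomial in the input length, where
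\[\kappa=\min\Big(p^2(1/\eps)^{O(1)},\ \big(\log(np)/\eps\big)^{O(1)}\Big).\]
\end{thm}

We prove a ratio $1+O(\eps)$, which is enough after rescaling, and we assume that $1/\eps$ is an integer. Let $j$ be the least positive integer with $2^{j/2}\ge4cj^4/\eps^9$. Put
\[\Lambda=\frac{jp}\eps,\qquad\rho=j\Lambda,\qquad\Delta=\frac{c\rho^2}{\eps^3p},\qquad B=\frac{4\Delta}\eps,\qquad\eta=\frac{\eps^2p}B.\]
The first four numbers are integers. The quantities $2^j$, $B/p$ and $1/\eta$ are bounded by polynomials in $1/\eps$, and $2^{-j/2}\le\eps\eta$.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Compute an optimal local distribution of the phases.
\item Partition the transitions into clusters.
\item In each cluster, draw $2^j$ independent feasible vectors, called seeds.
\item Mix the seeds of each cluster into a single vector.
\item Join the clusters, and return the words given by Lemma~\ref{lem:balanced}.
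\end{enumerate}

\subsection{Algorithm details}
\subsubsection{Step 1: compute a local distribution}
Choose $\kappa\ge3$ so that $\kappa-1$ satisfies one of the hypotheses of Theorem~\ref{thm:round}, for the range $2B$ and the error $\eta$. For each set $Q$ of at most $\kappa$ transitions, introduce a distribution $\mu_Q$ on the integer maps $x$ that satisfy $0\le x-x^*\le pn$ on $Q$ and extend to a feasible vector. Require the marginals to agree, and minimize $\sum_e w(e)\,\E_\mu C_x(e)$.

This is a linear program of size $(np)^{O(\kappa)}$. Its value $\LP$ satisfies $W\le\LP\le\OPT$, by Lemma~\ref{lem:range} and because every size is at least $1$. Put $\bar x(t)=\E_\mu x(t)$ and $\ell(e)=D_{\bar x}(e)=\E_\mu D_x(e)\ge0$.

\subsubsection{Step 2: compute the clusters}
Apply (F2) with the lengths $\ell$ and the diameter $\Delta$. Steps 3 and 4 treat each cluster $X$ separately. In these steps, feasibility refers to the places with both ends in $X$, and expectations are conditional on the partition.

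\subsubsection{Step 3: compute the seeds}
Choose $r\in X$. For an integer vector $x$ and $t\in X$, put
\[\delta(t)=x(t)-x(r)-\bar x(t)+\bar x(r),\qquad \hat x(t)=\bar x(t)+\max\big(-B,\min(\delta(t),B)\big).\]
Thus $\hat x$ is a translate of $x$, clipped to within $B$ of the mean. Clipping biases the mean, so we define a correction $y$ by
\[\bar x=(1-\eps)\,\E_\mu\hat x+\eps y.\]
Note that $|y-\bar x|\le B/\eps$.

\begin{lem}[Clipping]\label{lem:clip}
If $x$ is feasible, so is $\hat x$. For each place $e$ inside $X$, we have $D_{\hat x}(e)=D_x(e)$ with probability at least $1-\eps$. The vector $y$ is feasible.
\end{lem}
\begin{proof}
Clipping is monotone and does not increase differences. So $D_{\hat x}(e)$ lies between $\ell(e)$ and $D_x(e)$, which proves the first claim.

Across any place $e$, the function $\delta$ changes by $\pm(D_x(e)-\ell(e))$, whose expected absolute value is at most $2\ell(e)$. Following a shortest undirected path from $r$ gives $\E_\mu|\delta(t)|\le2\Delta$ for $t\in X$; each step of this induction involves only three transitions. By Markov's inequality, some end of $e$ is clipped with probability at most $4\Delta/B=\eps$.

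It follows that $\E_\mu D_{\hat x}(e)\le(1+\eps)\ell(e)$. Hence $\eps D_y(e)\ge\ell(e)-(1-\eps^2)\ell(e)\ge0$.
\end{proof}

A seed $\xi$ is drawn as follows. Draw $\theta$ uniformly in $[0,1)$. With probability $\eps$, take $\xi=\lfloor y+\theta\rfloor$. Otherwise put $z=\lfloor\bar x+\theta\rfloor$, and consider the bounded system on $X$ that has range $2B$ and an arc from $\pre e$ to $\post e$, of length $D_z(e)$, for each place $e$ inside $X$. The maps $\lfloor\hat x+\theta\rfloor-z+B$ define a $(\kappa-1)$-local distribution for this system. Draw a labeling $f$ by Theorem~\ref{thm:round}, and take $\xi=z-B+f$. Only the position of $\theta$ among polynomially many rational thresholds matters.

\begin{lem}[Properties of a seed]\label{lem:seed}
The seed is a feasible integer vector with $|\xi-\bar x|\le2B/\eps$. There are numbers $\eta_e\ge0$ with $\sum w(e)\eta_e\le\eta\sum w(e)$, both sums being over the places inside $X$, such that for each of these places and each of its ends $t$,
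\begin{gather*}
|\E\xi(t)-\bar x(t)|\le2B\eta_e,\qquad \E D_\xi(e)\le\ell(e)+4B\eta_e,\\
\E\pi(D_\xi(e))\le\E_\mu\pi(D_x(e))+2\eps+\eta_e.
\end{gather*}
\end{lem}
\begin{proof}
The first sentence follows from the construction and Lemma~\ref{lem:clip}. Let $\eta_e$ be the error of Theorem~\ref{thm:round} on $e$, averaged over $\theta$. Since $\E\lfloor a+\theta\rfloor=a$, a seed drawn without rounding error would have mean $(1-\eps)\E_\mu\hat x+\eps y=\bar x$. Labels lie in $[0,2B]$, so the first two estimates follow. For the last one, the delay of the seed can be coupled with $D_x(e)$ so that they are equal unless $y$ is chosen, an end is clipped, or the rounding errs.
\end{proof}

\subsubsection{Step 4: mix the seeds}
The average of two feasible vectors is feasible, but it may have much worse remainders $\pi$. The following operation approximates the average while following one of the two vectors on most places.

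Let $g:\Z\to\Z$ satisfy $g(0)=0$, with increment $g(i+1)-g(i)$ equal to $1$ when $i\bmod2\Lambda<\Lambda$, and to $0$ otherwise. The \emph{mix} of two integer vectors $a$ and $b$ is
\[a*b=a+g(b-a+\phi)-g(\phi),\]
where $g$ is applied to each coordinate, and $\phi$ is a single uniform element of $\{0,\dots,2\Lambda-1\}$.

\begin{lem}[Mixing]\label{lem:mix}
If $a$ and $b$ are feasible, so is $a*b$. It is within $\Lambda/2$ of $(a+b)/2$ in each coordinate, and its expectation is $(a+b)/2$. For each place,
\[\E\pi(D_{a*b})\le\frac{\pi(D_a)+\pi(D_b)}2+\frac{D_a+D_b}\Lambda.\]
\end{lem}
\begin{proof}
We have $0\le g(i)-i/2\le\Lambda/2$, and each shifted increment of $g$ has mean $1/2$. This gives the distance and the expectation.

The delay $D_{a*b}$ is obtained by moving from $D_a$ towards $D_b$ by the sum of $|D_a-D_b|$ consecutive increments of $g$. So it lies between $D_a$ and $D_b$, which gives feasibility. The last estimate is clear if $D_a=D_b$. Otherwise, these increments are all $0$ with probability at most $1/2$, and all $1$ with probability at most $1/2$. They are not all equal with probability at most $|D_a-D_b|/\Lambda$.
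\end{proof}

Place $2^j$ independent seeds at the leaves of a complete binary tree, and mix independently at each inner node. Let $x'$ be the vector at the root. By Lemma~\ref{lem:mix}, it is feasible, and for each place $e$ inside $X$,
\begin{equation}\label{eq:mixcost}
\E D_{x'}(e)=\E D_\xi(e),\qquad\E\pi(D_{x'}(e))\le\E\pi(D_\xi(e))+\frac{2\eps}p\,\E D_\xi(e).
\end{equation}

Moreover, $x'$ is within $j\Lambda/2=\rho/2$ of the average of the seeds. At an end $t$ of $e$, this average has bias at most $2B\eta_e$ and standard deviation at most $(2B/\eps)2^{-j/2}\le2B\eta$. Markov's inequality gives
\begin{equation}\label{eq:dev}
\Pr\big(|x'(t)-\bar x(t)|>\rho\big)\le\frac{4B(\eta_e+\eta)}\rho.
\end{equation}

\subsubsection{Step 5: join the clusters}
The vectors of all clusters together define $x'$ on $T$. Keep a transition $t$ if $|x'(t)-\bar x(t)|\le\rho$ and the ball of radius $2\rho$ around $t$, for the lengths $\ell$, lies in its cluster.

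\begin{lem}[Joining]\label{lem:join}
One can compute a feasible integer vector $x''$ on the whole MG that agrees with $x'$ on the kept transitions and satisfies $C_{x''}(e)\le(\ell(e)+4\rho)/p$ for all $e$.
\end{lem}
\begin{proof}
Take a directed path between two kept transitions. We need $x'-\bar x$ to increase from its first end to its last by at most its $\ell$-length. This is clear if that length is at least $2\rho$. Otherwise the path lies in one cluster, where $x'$ is feasible.

Put $z=\lfloor\bar x\rfloor$. On the kept transitions, $x'-z+\rho$ is therefore a consistent map for the bounded system with lengths $D_z$ and range $2\rho$. Extend it by \eqref{eq:extend}, and add $z-\rho$ to obtain $x''$. Then $D_{x''}(e)\le\ell(e)+1+2\rho$. So $pC_{x''}(e)\le k+\ell(e)+2\rho+p\le\ell(e)+4\rho$.
\end{proof}

\subsection{Correctness of the algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
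Write $\bar C(e)=\E_\mu C_x(e)$, so that $\LP=\sum_e w(e)\bar C(e)$. If $\ell(e)>\rho/\eps$, Lemma~\ref{lem:join} gives $C_{x''}(e)\le(1+4\eps)\bar C(e)$.

Now let $\ell(e)\le\rho/\eps$. Then $C_{x''}(e)\le5\rho/(\eps p)$ always holds. By (F2), the ball of radius $3\rho/\eps$ around $\pre e$ leaves its cluster with probability at most $3c\rho/(\eps\Delta)$. This event contributes at most $15\eps$ to $\E C_{x''}(e)$.

Fix a partition for which this event does not occur. Both ends of $e$, with their balls of radius $2\rho$, lie in one cluster. By \eqref{eq:dev}, the event that an end is not kept contributes at most
\[\frac{8B(\eta_e+\eta)}\rho\cdot\frac{5\rho}{\eps p}=40\eps\Big(1+\frac{\eta_e}\eta\Big).\]
If both ends are kept, then $C_{x''}(e)=C_{x'}(e)$. Lemma~\ref{lem:seed} and \eqref{eq:mixcost} give
\[\E C_{x'}(e)\le(1+2\eps)\bar C(e)+2\eps+\eta_e+4(1+2\eps)\eps^2\,\frac{\eta_e}\eta.\]
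For every partition, $\sum_e w(e)\eta_e\le\eta W$, where the sum is over the places inside clusters. Since $W\le\LP$, we obtain $\E\,\mathrm{cost}(x'')\le(1+O(\eps))\LP$.

The variable $\mathrm{cost}(x'')-\LP$ is nonnegative. So it is $O(\eps)\LP$ with probability at least $1/2$. We repeat Steps 2 to 5 until this holds, and apply Lemma~\ref{lem:balanced}. The running time follows from Step 1 and Theorem~\ref{thm:round}, since $2B=p\,(1/\eps)^{O(1)}$ and $1/\eta=(1/\eps)^{O(1)}$.
\end{proof}

\subsection{Feedback paths}\label{sec:feedback}
The computed execution can be made ASAP. Attach to each transition $t$ a cycle of $p$ new places. Put $k$ tokens on it, so that one reaches $t$ exactly before each step at which the word of $t$ has a $1$. By induction on the steps, the ASAP execution of the enlarged MG is the computed execution. Reversed places holding enough tokens never to be empty make the MG strongly connected without changing this execution. The same construction enforces any periodic execution.

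Conversely, any choice of feedback paths that keeps the rate induces an execution of the original MG, whose storage is at least $\OPT$. Theorem~\ref{thm:main} thus answers the question of \cite{MS} up to a factor $1+\eps$ for $H$-minor-free MGs, with the total size of the original places as the objective. The added control places are not counted.

\subsection{Limits of the result}
The two-layer grid has vertex set $\{1,\dots,N\}^2\times\{0,1\}$, with edges between points at distance $1$. It has bounded degree, and its subgraphs have separators of size proportional to the square root of their order.

\begin{thm}[Hardness]\label{thm:hard}
Let the rate be the throughput.
\begin{enumerate}
\item[i)] Computing $\OPT$ is NP-hard for planar MGs with unit widths and throughput $1/3$.
\item[ii)] For some $\eps_0>0$, approximating $\OPT$ within $1+\eps_0$ is NP-hard for MGs with polynomially bounded widths and throughput $1/2$ whose graph is a subgraph of a two-layer grid.
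\end{enumerate}
\end{thm}
\begin{proof}
Here $k=1$. A \emph{link} between $a$ and $b$ is a pair of opposite places with two tokens each. It is feasible when $|x(a)-x(b)|\le2p-1$. Its two sizes add up to $4$ if $x(a)\equiv x(b)\pmod p$, and to $5$ otherwise.

i) Take a connected planar graph with edge set $E$. Its vertices become transitions. Replace each edge $uv$ by a directed cycle $u,u',u'',u$ through two new transitions, with one token on its last place, and by links from $v$ to $u'$ and to $u''$. The result is planar.

At rate $1/3$, the cycle forces $x(u')=x(u)-1$ and $x(u'')=x(u)-2$, and its places have size $1$. So the edge costs $13$ if $x(u)\equiv x(v)\pmod3$, and $12$ otherwise. Every choice of phases in $\{0,1,2\}$ for the original vertices is feasible. Hence the throughput is $1/3$, and $\OPT=12|E|$ exactly when the graph is $3$-colorable. This is NP-hard to decide \cite{GJS}.

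ii) Take a connected graph on $\{1,\dots,N\}$ with edge set $E\ne\emptyset$. In the two-layer grid, let $T_i$ be the tree formed by the row $(i,\cdot,0)$, the column $(\cdot,i,1)$ and the edge between them at $(i,i)$. These trees are disjoint. Call a point even or odd according to the sum of its coordinates. Replace each tree edge by two opposite places of width $1$, with one token on the place that leaves the even end. For each edge $ii'\in E$ with $i<i'$, add a link of width $4N^2$ between $(i,i',0)$ and $(i,i',1)$.

At rate $1/2$, the tree places have size $1$. They force $x=a_i$ on the even points of $T_i$ and $x=a_i+1$ on its odd points, for some integer $a_i$. Every choice of $a_i\in\{0,1\}$ is feasible, so the throughput is $1/2$. The link of $ii'$ has total size $4$ exactly when $a_i\not\equiv a_{i'}\pmod2$. Therefore
\[\OPT=2N(2N-1)+4N^2\big(5|E|-\mathrm{maxcut}\big).\]
We have $\OPT\le24N^2|E|$ and $\mathrm{maxcut}\ge|E|/2$. A $(1+\eps_0)$-approximation of $\OPT$ thus estimates the maximum cut with relative error at most $12\eps_0$. This is NP-hard for small $\eps_0$ \cite{Has}.
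\end{proof}

\section{Results and discussion}\label{sec:disc}
When the graph of a live and connected MG with unit latencies excludes a fixed minor, balanced schedules of maximal rate and near-minimal storage can be computed by a randomized approximation scheme. The scheme is polynomial for every fixed rate and quasi-polynomial in general. Theorem~\ref{thm:hard} shows that exact minimization is hard even in the plane, and that the excluded minor cannot be replaced by a bound on degrees and separators.

The exponents in the running time are large, and we do not propose the algorithm as a design tool. Three questions remain. We do not know whether polynomial time is possible when $p$ is unbounded, even for planar MGs. We do not know whether the exponent can be made independent of $\eps$. Finally, latencies given in binary are not covered, because their expansion may be exponentially large.

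\end{document}
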